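# Sample-Specific Root Causal Inference from Case-Control Data with Latent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Case-control studies recruit patients and healthy controls in proportions set by the investigator. This design makes the error terms of a structural equation model dependent, while existing methods for finding sample-specific root causes need them to be independent. Undoing the distortion requires the disease prevalence, which case-control data do not identify in classical logistic regression. We prove that the linear non-Gaussian acyclic model does identify it, with an unknown graph, unknown error distributions and any number of latent confounders among the predictors. Under a mild regularity condition, the result holds for almost all coefficients of a diagnosis with at least two parents. A case-control study then identifies everything that a cohort does. For light, heavy or two-sided exponential tails, we also prove identification at every parameter value outside an explicit family, which contains genuine exceptions. Finally, we give an algorithm called Extract Prevalence with Latents (EPL) that attains the root-$n$ rate under light tails without estimating the graph.

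## 1. Introduction

A *root cause* of disease is a variable at which a pathogenic perturbation first enters a biological system. Different patients may have different root causes. Strobl and Lasko (2022a) formalized this idea by assigning a Shapley value to each error term of a structural equation model. They later allowed latent confounding among the predictors with the Extract Errors with Latents (EEL) algorithm, and they list the use of case-control data among its advantages (Strobl and Lasko, 2022b).

Their theory nevertheless describes a random sample from the population, or a *cohort*. Consider for example the graph $O_1\to D\leftarrow O_2$, where $D$ is a diagnosis carried by 1% of the population. A study with equally many cases and controls selects on the collider $D$, so the two error terms become dependent. The study also moves the baseline against which each patient is compared.

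We could remove both problems by reweighting if we knew the prevalence in the population that produced the sample. Logistic regression, however, identifies only its slopes from case-control data (Prentice and Pyke, 1979). Known remedies require external data or an independence relation specified in advance. Searching for weights that restore independence does not obviously help either. When any number of confounders is allowed, the dependence created by a wrong weight might be explained by a few more of them.

We show that this explanation almost never exists.

> We make three contributions:
> - We prove that no finite number of latent variables can imitate case-control selection, for almost all coefficients of a diagnosis with at least two parents. The prevalence is therefore identifiable (Theorem 1).
> - We exhibit two kinds of exceptions and show that, under each of three broad tail conditions, every exception has at most one *non-resonant* cause (Proposition 2, Theorem 2).
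> - We estimate the prevalence at the root-$n$ rate from only two linear combinations of the predictors (Theorem 3).

Appendix A reviews related work, and Appendix B contains all proofs.

## 2. Structural Equation Models

We use the canonical form of a linear structural equation model with $q$ observed variables $\boldsymbol O$ and $m$ latent variables $\boldsymbol L$ (Hoyer et al., 2008):
$$\boldsymbol O=\boldsymbol OB+\boldsymbol LC+\boldsymbol E,\qquad\text{so that}\qquad \boldsymbol O=\boldsymbol T\theta .$$
The matrix $B$ encodes a directed acyclic graph. The *terms* $\boldsymbol T=(\boldsymbol E,\boldsymbol L)$ are mutually independent. The row $\theta_{k\cdot}$ lists the total effects of $T_k$, and $\theta$ has rank $q$. The model is a *Linear Non-Gaussian Acyclic Model* (LiNGAM) if every term is non-Gaussian and has no atoms. We do not center the terms, because the population mean is unknown under case-control sampling.

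Let $\sigma(x)=1/(1+e^{-x})$. Following Strobl and Lasko (2022b), we use a logistic diagnosis and place the confounding among the predictors.

**Assumption 1.** $D$ is a terminal vertex with $\mathbb P(D=1\mid\boldsymbol T)=\sigma(Z)$, where $Z=\boldsymbol O\beta+\alpha$ and $\beta\neq0$.

The total effect of $T_k$ on the log-odds $Z$ is $\theta_{kD}=\theta_{k\cdot}\beta$. We also need a regularity condition.

**Assumption 2.** Each term has a finite mean, and its characteristic function is real-analytic on some interval $(0,\delta)$.

The assumption holds whenever the moment generating function (MGF) is finite near zero. It also holds for the Student $t$, Pareto, Weibull and log-normal laws with finite mean. Scaling, independent sums and finite mixtures preserve it.

We call a distribution a *linear mixture* if it is the law of $\widetilde{\boldsymbol T}\widetilde\theta$ for some matrix $\widetilde\theta$ and finitely many independent terms satisfying Assumption 2. These terms may be Gaussian or discrete. Linear mixtures thus cover all linear models with such terms, including those with cycles or measurement error.

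## 3. Sample-Specific Root Causes under Selection

A case-control study reveals the laws $P_0$ and $P_1$ of $\boldsymbol O$ given $D=0$ and $D=1$. It does not record the *prevalence* $\pi=\mathbb P(D=1)$. Each candidate $\tau\in(0,1)$ gives a candidate population
$$P_\tau=(1-\tau)P_0+\tau P_1 .$$
Its density with respect to the true population $P_\pi$ is
$$w(Z)=w_0\,(1-\sigma(Z))+w_1\,\sigma(Z),\qquad w_0=\frac{1-\tau}{1-\pi},\quad w_1=\frac\tau\pi. \tag{1}$$

**Definition 1.** The prevalence is *identifiable* if $P_\tau$ is not a linear mixture for any $\tau\in(0,1)\setminus\{\pi\}$.

In that case every model of Section 2 that reproduces $P_0$ and $P_1$ has the same joint law of $(\boldsymbol O,D)$, whatever its graph and its number of latent variables.

The Shapley value of $T_k$ for the log-odds is $S_k=(T_k-\mathbb ET_k)\theta_{kD}$. Strobl and Lasko call a variable a *sample-specific root cause* when the Shapley value of its error term is positive. These values sum to $Z-\mathbb EZ$, a property called *efficiency*. No efficient score can avoid the prevalence:

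**Proposition 1.** If two models satisfying Assumptions 1 and 2 have the same $P_0$ and $P_1$ but different prevalences, then their efficient scores have different sums for every patient.

## 4. Channels & Resonance

Terms with proportional rows of $\theta$ act on the data as a single term, so we group them.

**Definition 2.** A *channel* is a maximal set of terms that have $\theta_{kD}\ne0$ and mutually proportional rows $\theta_{k\cdot}$. Its *contribution* is the sum of $T_k\theta_{kD}$ over its members.

Distinct error terms never share a channel, because their rows are linearly independent. Selection can hide when only one channel exists, since it then merely changes the law of that contribution. It can also hide when exponential reweighting acts as a translation.

**Definition 3.** A random variable is *resonant* if its law is $e^{-(x-\mu)^2/(2v)}\,\nu(dx)$ for some $\mu$, some $v>0$ and some measure $\nu$ with period $v$.

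Equivalently, its MGF is finite everywhere and satisfies
$$M(z+1)=e^{vz+c}M(z) \tag{2}$$
for some $v>0$ and $c$. Indeed, with $c=\mu+v/2$, both conditions say that multiplying the law by $e^{x-c}$ translates it by $v$.

Gaussian variables are resonant. A non-Gaussian variable $G$ has only countably many resonant multiples $bG$, because (2) makes $b$ a period of the non-constant function $(\log M_G)''$.

**Proposition 2.**

1. The prevalence is not identifiable when there is only one channel.
2. There is a LiNGAM with three channels, exactly one non-resonant contribution, and smooth positive sub-Gaussian densities, for which every $P_\tau$ is a LiNGAM with the same graph.

Non-Gaussianity alone therefore cannot guarantee identification at every parameter value.

## 5. Identifying the Prevalence

Our main result shows that failures are rare.

**Theorem 1.** Fix any LiNGAM with latent variables that satisfies Assumption 2, and any set $\mathrm{Pa}(D)\subseteq\boldsymbol O$ of at least two variables. Under Assumption 1, the prevalence is identifiable for Lebesgue-almost every $\beta\in\mathbb R^{\mathrm{Pa}(D)}$ and every $\alpha$.

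Only the coefficients of the diagnosis are generic. The theorem needs no faithfulness, sparsity, unconfounded variable or bound on $m$.

We can replace genericity by an explicit condition for most familiar distributions. Say that an MGF is *meromorphic* if it is finite near zero and continues meromorphically to a complex neighborhood of the real line.

**Theorem 2.** Under LiNGAM and Assumptions 1 and 2, suppose that at least two contributions are non-resonant. Then the prevalence is identifiable if any one of the following holds:

- **(a)** every contribution has an MGF that is finite on $\mathbb R$;
- **(b)** some contribution has an MGF that is not meromorphic;
- **(c)** one contribution has an MGF that is infinite at some positive argument, and a different contribution has an MGF that is infinite at some negative argument.

Condition (a) includes bounded and sub-Gaussian terms. Condition (b) holds if even one contribution is heavy-tailed, or is gamma with non-integer shape. Condition (c) holds if two contributions are Laplace or logistic. Proposition 2 shows that "two" cannot be lowered to "one". The proof of Theorem 2 also permits Gaussian terms.

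The theorems have two consequences for root causal inference. First, the pooled data follow $P_\tau$ with $\tau$ equal to the fraction of cases. Unless this fraction equals $\pi$, the pooled data obey no LiNGAM of Section 2, however many latent variables we add. Second, $(P_0,P_1)$ determines the cohort distribution. Every causal effect, error term or sample-specific Shapley value that a cohort identifies is thus identified by the case-control study as well.

The proofs project the data onto two dimensions. The log-MGF of a linear mixture is then a finite sum of *ridge functions*, each depending on a single linear combination of its arguments. The logistic link also relates each MGF to its shift by one unit. We show that these two structures conflict, using monotonicity for light tails and singularities for the remaining tails.

## 6. Extracting the Prevalence

A sum of $\ell$ ridge functions is annihilated by a product of $\ell$ directional derivatives. This suggests a one-dimensional search. Fix $\eta\in\mathbb R^q$, and let
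$$\Psi_\tau(s,u)=\log\mathbb E_{P_\tau}e^{s\boldsymbol O\beta+u\boldsymbol O\eta},\qquad
\Lambda_\ell(\tau)=\min_{\|c\|_2=1}\Big\|\sum_{i=0}^\ell c_i\,\partial_s^i\partial_u^{\ell-i}\Psi_\tau\Big\|_{L^2([-1,1]^2)} .$$
The quantity $\Lambda_\ell(\tau)^2$ is the smallest eigenvalue of an $(\ell+1)\times(\ell+1)$ Gram matrix. We obtain $\widehat\Lambda_\ell$ by substituting an estimate $\widehat\beta$ and the empirical laws of the $n_0$ controls and $n_1$ cases. Write $n=n_0+n_1$.

> **Algorithm 1: Extract Prevalence with Latents (EPL)**
>
> **Input:** cases, controls, $\varepsilon>0$. **Output:** $\widehat\pi$ and sample weights.
> 1. Obtain $\widehat\beta$ by logistic regression of $D$ on $\boldsymbol O$.
> 2. Draw $\eta$ from a standard Gaussian distribution.
> 3. For $\ell=1,\dots,n$, let $\widehat\pi$ minimize $\widehat\Lambda_\ell$ over $[\varepsilon,1-\varepsilon]$, and stop if $\widehat\Lambda_\ell(\widehat\pi)\le n^{-1/4}$.
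> 4. Give each case the weight $\widehat\pi/n_1$ and each control the weight $(1-\widehat\pi)/n_0$.

**Theorem 3.** Under LiNGAM and Assumption 1, suppose that every term has an MGF that is finite on $\mathbb R$ and that at least two contributions are non-resonant. If $\pi\in[\varepsilon,1-\varepsilon]$ and $n_1/n$ converges to a limit in $(0,1)$, then $\widehat\pi-\pi=O_P(n^{-1/2})$.

EPL needs neither the graph nor the number of latent variables. Its weighted averages estimate the population mean of any fixed square-integrable function at the root-$n$ rate. The weights can then be supplied to a method designed for cohorts.

## 7. Conclusion

We proved that linear non-Gaussian structure separates case-control selection from latent confounding. It identifies the prevalence, and with it every root causal quantity available from a cohort.

Several limits remain. We require a logistic link and observed parents of $D$. When none of conditions (a)–(c) holds, we prove only the generic statement of Theorem 1. The rate in Theorem 3 is pointwise and covers light tails only, and we have not evaluated EPL empirically.

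## Appendix

### A. Related Work

The closest result is that of Chatterjee and Carroll (2005). They showed that a known independence between genetic and environmental covariates can identify the logistic intercept. The idea that population structure reveals the prevalence is theirs. In our setting the independent variables are unobserved, their number is unknown, and there need not be any two independent linear combinations of the predictors. Other approaches identify the intercept from unlabeled population samples (Quan et al., 2024) or external summaries (Shi et al., 2024).

Identification results for LiNGAM with latent variables start from the unselected distribution (Hoyer et al., 2008; Wang and Drton, 2023; Schkoda et al., 2024; Dai et al., 2026). Our theorems supply that distribution. The criterion of EPL is related to the cumulant rank conditions of Schkoda et al. (2024).

Constraint-based methods allow both confounding and selection, but return an equivalence class of graphs (Spirtes et al., 1995). Zhang et al. (2016) study outcome-dependent selection in functional causal models without confounders. More recent work treats hard selection by score matching (Qiu et al., 2026), or separates confounding from selection using several environments (Nanavati et al., 2026). We know of no earlier identification of the prevalence with an unknown graph and an unbounded number of confounders.

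Eliminating ridge functions one direction at a time is the classical device behind the Darmois–Skitovich theorem (Kagan et al., 1973). Resonant laws are, on the logarithmic scale, the periodic perturbations known from the log-normal moment problem (Heyde, 1963). The end of Lemma 1 adapts the growth argument behind Marcinkiewicz's theorem (Lukacs, 1970).

### B. Proofs

We use three classical facts (Lukacs, 1970, Chapters 7 and 8).

- **(F1)** If a characteristic function is analytic at zero, then the MGF is finite near zero.
- **(F2)** If an MGF is finite near zero, then each finite endpoint of its interval of convergence is a singular point.
- **(F3)** If a sum of independent non-degenerate variables is Gaussian, then so is each summand.

#### B.1 The propositions

**Proof of Proposition 1.** The function $\log(dP_1/dP_0)$ is affine with slope $\beta$, and $\boldsymbol O$ lies in no hyperplane. The two models therefore share $\beta$. Let $\mu_i$ be the mean of $P_i$. Under prevalence $\tau$, efficient scores sum to $(\boldsymbol O-\mu_0)\beta-\tau(\mu_1-\mu_0)\beta$. Finally,
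$$(\mu_1-\mu_0)\beta=\frac{\mathrm{Cov}(\sigma(Z),Z)}{\pi(1-\pi)}>0 .\qquad∎$$

**Proof of Proposition 2.** With one channel, $\boldsymbol O$ equals its contribution $U$ times a fixed vector, plus terms independent of $U$. The weight (1) depends only on $U$, so it changes the law of $U$ and nothing else.

The new law satisfies Assumption 2. To see this, write $w=w_0+(w_1-w_0)\sigma$. The Fourier transform of $\sigma$ is analytic and exponentially decaying in a strip, away from the origin. Split the characteristic function of $U$ into a part supported near a given point of $(0,\delta)$ and a remainder. Convolution with the transform of $\sigma$ is analytic at that point for both parts: by a local contour shift for the first, and by differentiation under the integral for the second.

For the second claim, let $O_i=E_i+L$ for $i=1,2$. Give each $E_i$ a density proportional to $e^{-x^2/2}(2+\cos2\pi x)$. Let $P_0$ be the law of $\boldsymbol O$ when $L\sim N(0,1)$, and let $dP_1\propto e^{O_1+O_2}dP_0$. This reweighting translates each $E_i$ by $1$ and $L$ by $2$. It thus translates $\boldsymbol O$ by $(3,3)$, exactly as translating $L$ by $3$ would.

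Hence $P_\tau$ is the same model with $L\sim(1-\tau)N(0,1)+\tau N(3,1)$. By Bayes' rule, a logistic diagnosis with $\beta=(1,1)^\top$ and a suitable intercept reproduces $P_0$ and $P_1$. The contributions $E_1$ and $E_2$ satisfy (2). The contribution $2L$ has MGF $e^{2z^2}(1-\tau+\tau e^{6z})$, which does not. ∎

#### B.2 Reduction to the plane

Fix $\eta\in\mathbb R^q$ and put $Y=\boldsymbol O\eta$. Give each term with $\theta_{kD}\neq0$ the *slope* $\theta_{k\cdot}\eta/\theta_{kD}$, and add up the variables $T_k\theta_{kD}$ with equal slopes. After absorbing constants,
$$Z=\sum_{j\ge1}U_j,\qquad Y=U_0+\sum_{j\ge1}y_jU_j ,$$
with independent summands and distinct slopes $y_j$. The $U_j$ with $j\ge1$ have no atoms. For almost every $\eta$, they are the contributions up to additive constants. Below, $j$ always ranges over $j\geq1$.

Let $M_j(z)=\mathbb Ee^{zU_j}$ and $K_j=\log M_j$. Let $I_j$ be the interior of the real set on which $M_j$ is finite. Call $U_j$ *heavy* if $0\notin I_j$. With $e_{s,u}=\exp\sum_j(s+y_ju)U_j$, define
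$$N(s,u)=\mathbb E[(1-\sigma(Z))e_{s,u}],\qquad p(s,u)=\frac{\mathbb E[\sigma(Z)e_{s,u}]}{\mathbb E\,e_{s,u}} .$$
Both exist for small imaginary $(s,u)$. If no $U_j$ is heavy, they are holomorphic near the origin and real-analytic on the convex set
$$\Omega=\{(s,u)\in\mathbb R^2:\ s+y_ju\in I_j\text{ for all }j\}.$$
On $\Omega$, write $\mathbb E_{s,u}$ for expectation under the density proportional to $e_{s,u}$. The $U_j$ remain independent under it. For a single variable $U$, we likewise write $\mathbb E_z$ for the density proportional to $e^{zU}$.

We have $1-\sigma(Z)\le e^{-aZ}$ for $a\in[0,1]$. So for imaginary $u$, the function $N(\cdot,u)$ is continuous on $0\le\mathrm{Re}\,s\le1$ and holomorphic inside. For real $u$, if the section of $\Omega$ is $(s_-,s_+)$, then $N(\cdot,u)$ is analytic on $(s_-,s_++1)$.

Since $\sigma(Z)=e^Z(1-\sigma(Z))$, we have $N(s+1,u)=p(s,u)\,\mathbb Ee_{s,u}$. Hence
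$$N(s,u)+N(s+1,u)=\prod_jM_j(s+y_ju). \tag{3}$$

Call $p$ *flat* if, near the origin, it depends only on $s+xu$ for some real $x$. We use two symmetries. A *shear* replaces $Y$ by $Y-xZ$ and subtracts $x$ from all slopes. A *reflection* replaces $(Z,Y)$ by $(-Z,-Y)$ and exchanges cases with controls.

**Lemma 1.** Suppose that $p$ is flat with slope $x$ and that no $U_j$ with $y_j\ne x$ is heavy. Then every $U_j$ with $y_j\neq x$ is resonant.

*Proof.* Shear so that $x=0$, and let $d$ be the number of nonzero slopes. The variable $\sum y_jU_j$ has an MGF near zero. So $c_i(s)=\partial_u^i\log N(s,u)|_{u=0}$ is continuous near $[0,1]$ in the closed strip and holomorphic in its interior.

For small imaginary $s$ and $i\geq1$, flatness gives
$$c_i(s)=c_i(s+1)=\sum_{y_j\ne0}y_j^iK_j^{(i)}(s).$$
The right side is holomorphic near zero. By boundary uniqueness, it equals $c_i(s)$ just to the right of zero and $c_i(s+1)$ just to the left. It therefore extends to a real-analytic function on $\mathbb R$ with period one.

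Differentiate $d-i$ times and invert the Vandermonde matrix $(y_j^i)_{1\le i\le d}$. Each $K_j^{(d)}$ then has such an extension. By (F2), $M_j$ is entire, and $\Delta(z)=K_j(z+1)-K_j(z)$ is a polynomial. It is strictly increasing, since $K_j$ is strictly convex.

Choose a real polynomial $\Phi$ with $\Phi(z+1)-\Phi(z)=\Delta(z)$. It has even degree $\ell$ and a positive leading coefficient. The entire function $\Theta=M_je^{-\Phi}$ has period one, and
$$|\Theta(a+ib)|\le\Theta(a)\exp\{\Phi(a)-\mathrm{Re}\,\Phi(a+ib)\}.$$
Suppose $\ell\ge4$ and put $\lambda=\cot(2\pi/\ell)$, with $\pi$ here the circle constant. Then $\mathrm{Re}(\lambda\pm i)^\ell=(\lambda^2+1)^{\ell/2}>\lambda^\ell$. The bound thus tends to zero as $|b|\to\infty$, uniformly over $a\in[\lambda|b|,\lambda|b|+1]$. Periodicity and Liouville's theorem give $\Theta\equiv0$, which is impossible. So $\Delta$ is affine, and (2) holds. ∎

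#### B.3 Light tails

For $\kappa>-1$, let $\Gamma_\kappa(p)=\kappa^{-1}\log(1+\kappa p)$, with $\Gamma_0(p)=p$. This function is bounded and strictly increasing on $[0,1]$.

**Lemma 2.** Suppose that every $I_j=\mathbb R$. If a nonzero real homogeneous differential operator with constant coefficients annihilates $g=\Gamma_\kappa(p)$, then $p$ is flat.

*Proof.* **Step 1: $g$ is a sum of bounded ridge functions.** Factor the operator into directional derivatives and elliptic quadratics. Mollify $g$, so that all of its derivatives are bounded. A bounded solution of an elliptic factor is constant, so we may replace each such factor by $\partial_s$. A bounded function killed by $\partial_v^2$ is killed by $\partial_v$, so we may drop repeated factors. Removing the mollifier gives $\partial_{v_1}\cdots\partial_{v_\ell}g=0$ with pairwise non-parallel $v_i$.

Let $g_1$ be a weak-$*$ limit point of $R^{-1}\int_0^Rg(\cdot+av_1)\,da$ as $R\to\infty$. It is bounded and invariant along $v_1$. The distribution $\partial_{v_2}\cdots\partial_{v_\ell}g$ is also invariant along $v_1$, so $\partial_{v_2}\cdots\partial_{v_\ell}(g-g_1)=0$. By induction,
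$$g(s,u)=g_\infty(u)+\sum_{x\in A}g_x(s+xu),$$
where $A$ is finite, all summands are bounded and each $g_x$ is non-constant. Applying the other directional derivatives shows that each summand has a real-analytic derivative of some order. Each summand is therefore real-analytic.

**Step 2: the summands increase.** We have $\partial_sg>0$, because $\partial_sp$ is the covariance of $\sigma(Z)$ and $Z$ under $\mathbb E_{s,u}$. For $z<z'$, average $g(z'-xu,u)-g(z-xu,u)$ over $u\in[0,R]$. The summands other than $g_x$ contribute $O(1/R)$. Hence $g_x$ is nondecreasing, and it is strictly increasing by analyticity.

As $s\to\infty$, $p(s,u)\to\sigma(\operatorname{ess\,sup}Z)$ for every $u$. So $g_\infty$ is constant. It remains to rule out $|A|\ge2$.

**Step 3: two summands force slow variation.** Put $\Delta_j(z)=K_j(z+1)-K_j(z)$, an increasing function. Computing $N(s+1,u)$ in two ways gives
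$$\sum_j\Delta_j(s+y_ju)=\log p(s,u)-\log(1-p(s+1,u)). \tag{4}$$
Suppose $|A|\ge2$. Choose $x_0\in(\min A,\max A)$ that is neither in $A$ nor a slope. As $u\to+\infty$ or $u\to-\infty$, the value $g(z-x_0u,u)$ tends to a limit that does not depend on $z$. This limit lies strictly between $\inf g$ and $\sup g$, so $p$ tends to a limit in $(0,1)$.

The right side of (4) thus has a finite limit that does not depend on $z$. Subtract (4) at two values of $z$. All resulting differences on the left have the same sign, so
$$\Delta_j(\zeta+a)-\Delta_j(\zeta)\to0\quad\text{as }\zeta\to\pm\infty,\text{ for all }j\text{ and }a. \tag{5}$$

**Step 4: the contradiction.** Let $x=\min A$. Put $U=U_j$ if $x=y_j$, put $U=0$ if $x$ is not a slope, and let $V=Z-U$. Along $(z-xu,u)$ with $u\to\pm\infty$, we have $g\to g_x(z)+C_\pm$, where $C_+>C_-$. These limits lie strictly between $\inf g$ and $\sup g$, so $p\to p_\pm(z)\in(0,1)$.

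By (4), $\log\mathbb E_{z-xu,u}e^V$ tends to a finite limit $b_\pm$. By (5), this limit does not depend on $z$. Adding the limits at $z$ and $z+1$ gives $\log\mathbb E_{z-xu,u}e^{2V}\to2b_\pm$. Hence $V\to b_\pm$ in probability, and
$$p_\pm(z)=\mathbb E_z\,\sigma(U+b_\pm).$$
Since $g_x$ is non-constant, $U$ must be one of the $U_j$.

The identity $\Gamma_\kappa(p_+)-\Gamma_\kappa(p_-)=C_+-C_-$ gives $p_+=\lambda p_-+\mu$ for constants $\lambda$ and $\mu$. By uniqueness of Laplace transforms, $\sigma(U+b_+)=\lambda\sigma(U+b_-)+\mu$ almost surely. The variable $U$ has no atoms, so this analytic identity holds on all of $\mathbb R$. Its limits at $-\infty$ and $+\infty$ give $\mu=0$ and $\lambda=1$. Then $p_+=p_-$, contradicting $C_+>C_-$. ∎

#### B.4 Singularities

Throughout this subsection, suppose that $P_\tau$ is a linear mixture for some $\tau\ne\pi$. Then $w_0\ne w_1$. Decompose $(Z,Y)$ under $P_\tau$ as in B.2, and mark the resulting objects with tildes. Pad both lists of summands with zero variables so that they use the same slopes. For small imaginary $(s,u)$, Equation (1) gives
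$$w_0N(s,u)+w_1N(s+1,u)=\gamma(u)\prod_j\widetilde M_j(s+y_ju), \tag{6}$$
where $\gamma(u)=\mathbb Ee^{u\widetilde U_0}/\mathbb Ee^{uU_0}$.

The ratio of (6) to (3) is $H=w_0+(w_1-w_0)p$. Its logarithm is a sum of continuous ridge functions. So
$$Q\log H=0,\qquad Q=\partial_s\prod_j(\partial_u-y_j\partial_s), \tag{7}$$
in the sense of distributions. If no $U_j$ is heavy, then (7) holds on $\Omega$ by homogeneity of $Q$ and analytic continuation.

After a shear that makes $y_k=0$, we write
$$R=\prod_{j\ne k}M_j(s+y_ju),\qquad\widetilde R=\gamma(u)\prod_{j\ne k}\widetilde M_j(s+y_ju),\qquad\rho=R/\widetilde R .$$
Then $H=\widetilde M_k/(M_k\rho)$. Solving (3) and (6) gives
$$\frac{(w_1-w_0)N(s,u)}{\widetilde R}=w_1M_k\rho-\widetilde M_k,\qquad
\frac{(w_1-w_0)N(s+1,u)}{\widetilde R}=\widetilde M_k-w_0M_k\rho . \tag{8}$$

**Lemma 3.** If some $U_k$ is heavy, then no other $U_j$ is heavy, and $p$ is flat with slope $y_k$.

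*Proof.* Shear so that $y_k=0$, and fix a small imaginary $u_0\neq0$. By Assumption 2, for imaginary $u$ near $u_0$, both $R$ and $\widetilde R$ extend holomorphically and without zeros to a common disc around $s=0$.

Subtract (8) at two such values $u_1$ and $u_2$. The first identity extends $M_k(s)\{\rho(s,u_1)-\rho(s,u_2)\}$ holomorphically to the right half-disc. The second extends it to the left half-disc. Both extensions are continuous up to the imaginary axis, so the function is holomorphic at zero by Morera's theorem.

If the factor in braces were not identically zero, then $M_k$ would be meromorphic at zero. Being bounded on the imaginary axis, it would be analytic there, contradicting (F1). Hence $H$ does not depend on $u$ near $(0,u_0)$.

This holds for every small $u_0\ne0$, so $H(0,u)$ is constant near zero. Differentiating gives $\mathrm{Cov}(w(Z),Y-y_kZ)=0$ in the original coordinates. A second heavy summand would then give $\mathrm{Cov}(w(Z),Z)=0$, which is impossible because $w$ is strictly monotone.

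So $U_k$ is the only heavy summand. For all small imaginary $s$, the function $H(s,\cdot)$ is then holomorphic on a common disc. Taking $u_0$ in that disc shows that it is constant. ∎

**Lemma 4.** Suppose that no $U_j$ is heavy and that $p$ is not flat. Then all $M_j$ and $\widetilde M_j$ are meromorphic, $\Omega\subseteq\widetilde\Omega$, and (6) holds on $\Omega$ with some $\gamma(u)>0$.

*Proof.* The variable $Z$ has an MGF near zero under $P_\tau$, because $w$ is bounded. So do its independent summands $\widetilde U_j$. Thus (6) extends to a complex neighborhood of the origin.

Let $r_j$ be the largest number, possibly infinite, such that $M_j$ and $\widetilde M_j$ both continue meromorphically along $[0,r_j)$. Suppose that some $r_j$ is finite. Choose a small real $u_0$ at which $\min_j(r_j-y_ju_0)$ is attained by a single $k$, and shear so that $y_k=0$.

For $u$ near $u_0$, both $R$ and $\widetilde R$ are meromorphic in $s$ along $[0,r_k]$. The second identity in (8) continues $N$ along $[1,r_k+1)$, and $N$ is analytic on $[0,1]$. So $N$ is meromorphic at $r_k$. By the first identity, $w_1M_k\rho-\widetilde M_k$ is too.

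Since $p$ is not flat, two values of $u$ near $u_0$ give different functions $\rho(\cdot,u)$. Subtracting continues $M_k$ across $r_k$, and then $\widetilde M_k$. This contradicts the choice of $r_k$. Reflection handles the negative half-line.

By analytic continuation, the logarithmic $s$-derivative of the left side of (6) equals that of $\prod_j\widetilde M_j(s+y_ju)$ on $\Omega$. So (6) holds on each horizontal section with a finite nonzero $\gamma(u)$. If $\Omega\not\subseteq\widetilde\Omega$, then $\Omega$ contains a boundary point of $\widetilde\Omega$ at which exactly one constraint is active. By (F2), one factor in (6) has a pole there while the others are positive. The left side is finite, a contradiction. Positivity of $\gamma$ follows. ∎

Under Lemma 4, Equation (3) continues $N(\cdot,u)$ meromorphically along $\mathbb R$ whenever the section at $u$ is nonempty. Equations (6) and (8) persist under this continuation.

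**Lemma 5.** Under the hypotheses of Lemma 4, there are no $k\ne l$ with $I_k$ bounded above and $I_l$ bounded below.

*Proof.* Otherwise, since $y_k\neq y_l$, the sections $(s_-(u),s_+(u))$ of $\Omega$ shrink to a point $s_*$ as $u$ approaches some finite $u_*$. Put $\zeta_j=s_*+y_ju_*$. This point lies in the closures of $I_j$ and $\widetilde I_j$. So each of $M_j$ and $\widetilde M_j$ is either positive at $\zeta_j$ or has a pole there.

Suppose that one of them has a pole. The line $s+y_ju=\zeta_j$ then misses $\Omega$. Take a nonempty section with $u$ close to $u_*$. The line passes within distance less than one of it, and at that point all other factors in (3) and (6) are finite and nonzero.

If the line passes to the right, then $N(s,u)$ is analytic there. So $w_1$ times (3) and (6) differ by an analytic function. Both therefore have poles of the same order, and $H=w_1$ at that point. If the line passes to the left, then $N(s+1,u)$ is analytic there. The orders again agree, and $H=w_0$.

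Every ratio $\widetilde M_j/M_j$ is thus analytic and nonzero at $\zeta_j$. Hence $H(s_+(u),u)/H(s_-(u),u)\to1$ as $u\to u_*$. But both ends of the section are poles of the kind just considered, by (F2). The ratio therefore equals $w_1/w_0\neq1$. ∎

**Proof of Theorem 2.** Choose $\eta$ so that the $U_j$ are the contributions up to constants. Suppose that some $P_\tau$ with $\tau\neq\pi$ is a linear mixture. Two contributions are non-resonant, so Lemmas 3 and 1 show that none is heavy. Lemma 1 then shows that $p$ is not flat.

Under (a), Equation (7) contradicts Lemma 2 with $\kappa=w_1/w_0-1$. Condition (b) contradicts Lemma 4, and condition (c) contradicts Lemma 5. ∎

#### B.5 Proof of Theorem 1

Call $\beta$ *bad* if identification fails for some $\alpha$. The bad set is the projection of a Borel set of parameters and laws, so it is Lebesgue measurable. It suffices to show that it is null within every two-dimensional subspace $\Pi\subseteq\mathbb R^{\mathrm{Pa}(D)}$. Indeed, a standard Gaussian vector in a uniformly random $\Pi$ has a law equivalent to Lebesgue measure.

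Fix $\Pi$. Merge terms whose rows are proportional on $\Pi$, and discard those that vanish on it. This gives
$$\boldsymbol Ot=\sum_ja_j(t)G_j\qquad(t\in\Pi),$$
with pairwise non-proportional linear functionals $a_j$. There are at least two, because $\theta$ has rank $q$. The $G_j$ are independent, satisfy Assumption 2, have no atoms and are non-Gaussian by (F3).

**Step 1: the excluded set.** We remove countably many lines from $\Pi$, so that the following hold for every $j$:

- **(i)** $a_j(\beta)\ne0$, and $a_j(\beta)G_j$ is not resonant.
- **(ii)** If the MGF of $a_j(\beta)G_j$ is meromorphic, then no two of its real poles differ by a nonzero integer.

Next consider each $k$ and each unit vector $v\in\Pi$ such that $a_k(v)=0$ and $\mathbb Ee^{ua_j(v)G_j}<\infty$ for all $u\ge0$ and $j\ne k$. We remove one more line for each such pair.

*Type A: some $a_j(v)G_j$ is unbounded above.* Let $\mu_u=\sum_{j\neq k}\mathbb E_{ua_j(v)}[G_j]\,a_j$. Then $\mu_u(v)\to\infty$. Fix a limit point of $\mu_u/\|\mu_u\|$ as $u\to\infty$, and remove its kernel. For the remaining $\beta$,
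$$\limsup_{u\to\infty}|\mu_u(\beta)|=\infty . \tag{9}$$

*Type B: every $a_j(v)G_j$ is bounded above.* For $j\neq k$, let $W_j\ge0$ be its distance from its essential supremum. Put $\nu_j(u)=\mathbb E_{-u}W_j$ and $\nu=\sum_{j\ne k}\nu_j$. These functions decrease to zero, and $\int_0^\infty\nu_j=-\log\mathbb P(W_j=0)=\infty$.

So $\nu$ does not decay exponentially. We can therefore choose $u_n\ge2n$ with
$$\nu(u_n-n)/\nu(u_n+n)\to1 .$$
Pass to a subsequence along which $\nu_j(u_n)/\nu(u_n)\to\omega_j$. We require
$$\chi(\beta):=\sum_{j\ne k}\omega_j\,a_j(\beta)/a_j(v)\neq0 . \tag{10}$$
This removes only a line, because $\chi$ is linear and $\chi(v)=1$.

**Step 2: reduction to a pole.** Let $\beta$ avoid the excluded set, and suppose that it is bad. Take $\eta\in\Pi$ not parallel to $\beta$, so that $U_j=a_j(\beta)G_j$ up to constants. By (i) and Lemmas 1–4, no $U_j$ is heavy, $p$ is not flat, all MGFs are meromorphic and some $I_j\ne\mathbb R$.

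After a reflection, some $I_j$ is bounded above. Among these indices choose $k$ with the largest slope, and shear so that $y_k=0$. Rescale $\eta$ by a positive constant to a unit vector $v$, which satisfies $a_k(v)=0$.

The interval $I_j$ is unbounded above when $y_j>0$, by the choice of $k$. It is unbounded below when $y_j<0$, by Lemma 5. So $(k,v)$ is one of the pairs of Step 1. Moreover, $(s,u)\in\Omega$ for $s$ in any bounded subset of $I_k$ and all large $u$. Since $\Omega\subseteq\widetilde\Omega$, both $R$ and $\widetilde R$ are positive and log-convex in $s$ on any bounded interval, once $u$ is large.

Let $r=\sup I_k$. By (F2), $M_k$ has a pole at $r$, with some leading coefficient $c\ne0$. By (ii), it has no pole at $r+1,r+2,\dots$. The *top coefficient* of a function at a point will mean its Laurent coefficient of the same order as this pole. No pole of higher order occurs below.

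**Step 3: type A is impossible.** For large $u$, the function $N$ is analytic at $r$. By (3), its top coefficient at $r+i$ is $(-1)^{i-1}cR(r,u)$ for $i=1,2,3$. The left side of (6) therefore has top coefficients
$$w_1cR(r,u),\qquad(w_0-w_1)cR(r,u),\qquad(w_1-w_0)cR(r,u)$$
at $r$, $r+1$ and $r+2$. Compare these with the right side, $\widetilde M_k\widetilde R$. The ratios $\widetilde R(r+1,u)/\widetilde R(r,u)$ and $\widetilde R(r+2,u)/\widetilde R(r+1,u)$ do not depend on $u$.

The second difference of $\log\widetilde R$ at $r$ is thus constant. It is a sum of nonnegative second differences of the $\widetilde K_j$ at $r+y_ju$. Each of these is therefore bounded on a half-line. Hence the second differences of $\log\widetilde R$ stay bounded as $u\to\infty$, uniformly for bounded $s$. Its first difference at $r$ is constant, so convexity bounds $\partial_s\log\widetilde R$ in the same way.

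On $\Omega$, the ratio $H=\widetilde M_k\widetilde R/(M_kR)$ lies between $w_0$ and $w_1$. So $\log R(\pm\delta,u)-\log R(0,u)$ stays bounded for a small fixed $\delta>0$. By convexity, $\partial_s\log R(0,u)$ stays bounded. This derivative equals $\mu_u(\beta)$ plus a constant, contradicting (9).

**Step 4: type B is impossible.** Here $\sum_{j\ne k}U_j=b-\sum_{j\ne k}W_j/y_j$ for a constant $b$, where the sums omit padded indices. Put $U=U_k+b$.

Under $\mathbb E_{s,u}$, the variable $W_j$ has mean $\nu_j(u+s/y_j)$. Its second moment is negligible relative to its mean as $u\to\infty$. Indeed, their ratio is the mean under the weight $W_je^{-(u+s/y_j)W_j}$, which concentrates at zero.

Each $\nu_j$ decreases, so it changes by $o(\nu(u_n))$ over bounded shifts of $u_n$. Expanding $H=\mathbb E_{s,u}w(Z)$ to first order therefore gives
$$\frac{\log H(s,u_n+u)-h(s)}{\nu(u_n)}\to-\chi(\beta)f(s)$$
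locally uniformly on $I_k\times\mathbb R$, where
$$h(s)=\log\mathbb E_sw(U),\qquad f(s)=\frac{\mathbb E_sw'(U)}{\mathbb E_sw(U)} .$$

Write the operator in (7) as $Q=\partial_uQ_1$. Then $Q_1\log H$ does not depend on $u$, and $\log H\to h$ as $u\to\infty$. So $Q_1(\log H-h)=0$. Passing to the limit in distributions and using (10) gives $Q_1f=0$. On functions of $s$ alone, $Q_1$ is a nonzero multiple of a power of $\partial_s$. Hence $f$ is a polynomial on $I_k$.

Let $A_1(s)=\mathbb E[(1-\sigma(U))e^{sU}]$ and $A_2(s)=\mathbb E[\sigma'(U)e^{sU}]$. Both are analytic at $r$. They continue meromorphically through
$$A_1(s)+A_1(s+1)=e^{bs}M_k(s),\qquad A_2(s)+A_2(s+1)=A_1(s+1).$$
By (ii), their top coefficients at $r+i$ are $(-1)^{i-1}ce^{br}$ and $(-1)^{i-1}i\,ce^{br}$ for every $i\ge1$. The definition of $f$ reads
$$(w_1-w_0)A_2(s)=f(s)\{w_0A_1(s)+w_1A_1(s+1)\}.$$
Comparing top coefficients gives $f(r+i)=-i$ for all $i\geq1$. So $f(s)=r-s$.

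Now $|f|\le\sup|w'/w|<\infty$ on $I_k$, so $I_k$ has a finite left endpoint $r_-$. There $M_k$ has a pole while $A_2$ is finite. Hence $f(s)\to0$ as $s\downarrow r_-$. This contradicts $r-r_->0$. ∎

#### B.6 Proof of Theorem 3

Condition on $\eta$, which almost surely gives distinct slopes to distinct channels. The operator $Q=\partial_s\prod_j(\partial_u-y_j\partial_s)$ built from the true slopes annihilates $\Psi_\pi$. Let $\ell_0$ be the least $\ell\ge1$ with $\Lambda_\ell(\pi)=0$. By (1),
$$\Psi_\tau=\Psi_\pi+\log w_0+\kappa\,\Gamma_\kappa(p),\qquad\kappa=\frac{\tau-\pi}{\pi(1-\tau)} .$$

We claim that, for each $\ell\geq1$, some $c_\ell>0$ satisfies
$$\Lambda_\ell(\tau)\ge c_\ell|\tau-\pi|\qquad\text{on }[\varepsilon,1-\varepsilon]. \tag{11}$$
Otherwise there are $\tau_i\ne\pi$ and homogeneous operators $Q_i$ of order $\ell$, with unit coefficient vectors, such that $Q_i\Psi_{\tau_i}/\kappa_i\to0$ in $L^2$. Pass to a subsequence with $Q_i\to Q_\infty\neq0$ and $\kappa_i\to\kappa>-1$. Applying $Q$ in the sense of distributions gives $QQ_\infty\Gamma_\kappa(p)=0$ on the open square, and hence on $\mathbb R^2$. Lemma 2, which allows $\kappa=0$, shows that $p$ is flat. Lemma 1 then leaves at most one non-resonant contribution. This contradiction proves (11).

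The logistic regression slopes satisfy $\widehat\beta-\beta=O_P(n^{-1/2})$ under case-control sampling (Prentice and Pyke, 1979). The empirical MGFs of $\boldsymbol O$ in each group, together with their derivatives of any fixed order, converge at the same rate uniformly on compact sets. This follows from pointwise variance bounds and Sobolev embedding. Thus, for each fixed $\ell$,
$$\xi_\ell:=\sup_\tau|\widehat\Lambda_\ell(\tau)-\Lambda_\ell(\tau)|=O_P(n^{-1/2}).$$

For $\ell<\ell_0$, the continuous function $\Lambda_\ell$ is positive at $\pi$ by definition and positive elsewhere by (11). Its minimum is therefore positive. At $\ell_0$ we have $\widehat\Lambda_{\ell_0}(\pi)\le\xi_{\ell_0}$. So EPL stops at $\ell_0$ with probability tending to one. On that event,
$$c_{\ell_0}|\widehat\pi-\pi|\le\Lambda_{\ell_0}(\widehat\pi)\le\widehat\Lambda_{\ell_0}(\pi)+\xi_{\ell_0}\le2\xi_{\ell_0}=O_P(n^{-1/2}).\qquad∎$$
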